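# Private Counting in Small Space Needs Cryptography: Tight Memory Bounds for Repeated Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

Private sketches are often analyzed with a secret ideal hash function whose description is not charged to their space. In practice that function is replaced by a pseudorandom one, which in general leaves only computational privacy. We show that this loss can be unavoidable.

Each of $n$ users holds a sensitive bit. A curator reports, for every window of a stream, how many distinct users in the window have bit 1. Its error may be a small constant fraction of the window's distinct users, plus an additive term $A$. With an ideal hash function, $O(\log n)$ bits give $\varepsilon$-differential privacy with $A=O(1)$. Without one, we prove that every $(\varepsilon,\delta)$-differentially private curator needs $\Omega(n/A)$ bits. For constant $\varepsilon$ this is tight up to an additive $O(\log n)$.

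Access to the data set helps only at a price. If the curator may look up $q$ records per user in the window, and $A$ is polylogarithmic, the optimal space is $n/q$ up to polylogarithmic factors.

Finally, an efficient, computationally private curator can beat these bounds if and only if one-way functions exist. Thus computational and statistical privacy differ in memory for a single trusted curator, on a basic counting task, under the weakest possible assumption.

## 1 Introduction

Smith, Song and Thakurta [24] showed that the Flajolet-Martin sketch is differentially private, after small changes, when its hash function is ideal and secret. Such a function is far larger than the sketch. They therefore proposed a pseudorandom function (PRF), which in general yields only computational privacy. They observed that a strong enough PRF gives statistical privacy when the output is short. They also asked whether limited independence or Nisan's generator [23] could be used instead.

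Behind this lies a more basic question: is cryptography only a convenience for private algorithms in small space, or does it let them do more? For a single trusted curator, the advantages of computational privacy have been hard to find. There are barriers to separations for natural measures of error [14]. The known separations use specially built tasks and assumptions beyond one-way functions [1, 12].

In this paper we show that cryptography saves *memory*. The saving appears when a distinct count is released repeatedly over a population of returning users, as in a daily report of how many visitors belong to a sensitive group.

**Problem definition:** The data set is $x\in\{0,1\}^n$. The stream consists of events $(i,x_i)$ and is cut into $T$ windows. Users may recur within and across windows. The sequence of user identities, called the *schedule*, is fixed in advance. Let $S_t$ be the set of users in window $t$, and let
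$$C_t=|\{i\in S_t:x_i=1\}|.$$
After window $t$ the curator outputs $\hat C_t$. It is *$(\gamma,A)$-accurate* if, for every data set, schedule and $t$,
$$\Pr\big[\,|\hat C_t-C_t|\le\gamma|S_t|+A\,\big]\ge 2/3 .$$

The curator uses *$s$ bits* if the state it carries between windows takes at most $2^s$ values. It cannot reread earlier outputs unless it has stored them. Our lower bounds give it, free of charge, the index $t$, fresh coins, an unbounded *public* random string, and unlimited computation within a window.

We also consider curators *with $q$ lookups*, which may adaptively read any $q|S_t|$ entries of $x$ during window $t$. This is the subset-query model of [6], with a read-only database and a bound on the work per query. Curators have no lookups unless we say so.

**Definition 1.1** (Differential privacy [8, 20]). *The* view *consists of all outputs and the public string. A curator is $(\varepsilon,\delta)$-DP if, for every schedule, all $x,x'$ differing in one entry, and every event $E$,*
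$$\Pr[\mathrm{view}(x)\in E]\le e^{\varepsilon}\Pr[\mathrm{view}(x')\in E]+\delta .$$
*It is $\varepsilon$-DP if $\delta=0$. For streams of length $\mathrm{poly}(n)$, it is $\varepsilon$-IND-CDP if the inequality holds with negligible $\delta$ for events decided by polynomial-size circuits. It is $\varepsilon$-SIM-CDP if such circuits cannot distinguish its view from that of some $\varepsilon$-DP mechanism.*

SIM-CDP implies IND-CDP.

**Our Contributions:** In Section 2 we recall a simple $\varepsilon$-DP algorithm that uses an ideal hash function and logarithmic space. Our main result, Theorem 3.1, says that for constant $\varepsilon$ and $\gamma$,

*every statistically private curator has (space) × (additive error) $=\Omega(n)$.*

For polylogarithmic $A$, the hard stream has length $n\cdot\mathrm{polylog}(n)$, so the space must be nearly linear in the stream length. In particular, no generator with a short seed can replace the ideal hash function while keeping both accuracy and statistical privacy. The theorem also gives a nearly tight trade-off between space and lookups. Table 1 summarizes the bounds.

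Table 1: Space for repeated distinct counting, for constant $\varepsilon\le1$ and $\gamma\le1/10$. The lower bounds assume $\delta\le c/A$ for a small constant $c$.

| Result | Privacy | Additive error | Lookups | Space in bits |
|---|---|---|---|---|
| [18] | None | $0$ | No | $O(\log n)$ |
| Theorem 2.1 | $\varepsilon$-DP | $O(1)$ | No | $O(\log n)$ and a secret ideal hash |
| Theorem 4.1 | $\varepsilon$-SIM-CDP | $O(1)$ | No | $O(\log n)$ and a PRF key |
| Theorem 2.2(a) | $\varepsilon$-DP | $A$ | No | $O(n/A+\log n)$ |
| Theorem 3.1(a) | $(\varepsilon,\delta)$-DP | $A$ | No | $\Omega(n/A)$ |
| Theorem 2.2(b) | $(\varepsilon,\delta)$-DP | $O(1)$ | $q$ | $O((n/q)\log(1/\delta))$ |
| Theorem 3.1(b) | $(\varepsilon,\delta)$-DP | $A$ | $q$ | $\Omega(n/(qA^5\log n))$ |

In Section 4 we show that an efficient, computationally private curator beats these bounds exactly when one-way functions exist. With subexponentially secure PRFs the gap is between $\mathrm{polylog}(n)$ and $\Omega(n)$ bits. To our knowledge, this is the first memory separation between the two notions of privacy. Earlier space lower bounds [7, 11] compare private with non-private algorithms. The closest result in form is that of Naor and Rothblum [21] on memory checking. Appendix A discusses other related work.

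The proof starts from the fact that an observer can learn at most $n$ bits about $x$. Most answers in a long sequence therefore reveal almost nothing new. Yet an accurate answer must depend on the bits in its window. That dependence can be cancelled only by a state that is correlated with what the observer does not yet know. Lemma 3.2 shows that, for windows of $k$ users, the cancellation takes $\Omega(n/k)$ bits, unless many users have already been exposed. The proof uses accuracy only to tell windows with mostly ones from windows with mostly zeros, so it applies to any statistic that does this.

**Scope:** Privacy here protects a user's bit, not the schedule. We do not determine the optimal dependence on $\varepsilon$ and $\gamma$. Our results concern repeated releases, and do not rule out explicit hash functions for the single release studied in [24].

## 2 Counting Privately over Many Windows

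In this section $\varepsilon,\gamma\in(0,1]$.

### 2.1 Revisiting Memoized Randomized Response

Let $\rho$ be the power of $1/2$ in $(\varepsilon/6,\varepsilon/3]$. Randomized response [25] flips each $x_i$ independently with probability $(1-\rho)/2$. The resulting vector $y$ is $\varepsilon$-DP, since $(1+\rho)/(1-\rho)\le 1+3\rho\le e^\varepsilon$. The estimate
$$\hat x_i=\frac12+\frac{2y_i-1}{2\rho}$$
has mean $x_i$, variance at most $1/(4\rho^2)$, and absolute value at most $1/\rho$.

Reusing the same $y_i$ in every window costs no further privacy, as in RAPPOR [13]. A hash function lets the curator do so without storing $y$.

---
**Algorithm 1** Repeated distinct counting with a secret hash function

**Input:** Secret $H:[n]\to\{0,1\}$ with i.i.d. Bernoulli$((1-\rho)/2)$ values.

For each window:

1. Start two non-private distinct-elements sketches, numbered 0 and 1, with relative error $\gamma\rho/2$ and failure probability $1/16$.
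2. On event $(i,x_i)$, insert $i$ into sketch $x_i\oplus H(i)$.
3. From their estimates $N_0,N_1$, output $\frac{N_1+N_0}{2}+\frac{N_1-N_0}{2\rho}$.

---

**Theorem 2.1.** *For any number of windows, Algorithm 1 is $\varepsilon$-DP. Each answer has error at most $\gamma|S_t|+2/(\gamma\rho^2)$ with probability at least $3/4$. Apart from $H$, it uses $O((\gamma\varepsilon)^{-2}+\log n)$ bits, including its workspace.*

*Proof.* The outputs are a post-processing of $y$. With exact counts the answer is $\sum_{i\in S_t}\hat x_i$. By Chebyshev's inequality, with probability at least $15/16$ its error is at most
$$2\sqrt{|S_t|}/\rho\le\gamma|S_t|/2+2/(\gamma\rho^2).$$
If both sketches succeed, they add at most $\gamma|S_t|/2$. A distinct-elements sketch with relative error $\alpha$ and constant failure probability takes $O(\alpha^{-2}+\log n)$ bits [18]. $\square$

### 2.2 Paying for the Secret Randomness

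The following bounds charge for all secret bits. They adapt known mechanisms, and are proved in Appendix B.

**Theorem 2.2.** *For any number of windows:*

*(a) For every $A\ge1/(\gamma\rho^2)$, there is an $\varepsilon$-DP, $(\gamma,A)$-accurate curator using $O(n/(\gamma\varepsilon^2A)+\log n)$ bits.*

*(b) For every $q\in[n]$ and $\delta\in(0,1/2)$, there is an $(\varepsilon,\delta)$-DP, $(\gamma,O(1/(\gamma\varepsilon^2)))$-accurate curator with $q$ lookups using $O((n/q)\log(1/\delta))$ bits. It uses the public string and unrestricted computation within a window.*

## 3 The Space Needed for Statistical Privacy

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\varepsilon>0$, $A\ge1$, $\delta\le c/A$ and $T\ge e^{2\varepsilon}nA^2/c$. Consider a $(1/10,A)$-accurate, $(\varepsilon,\delta)$-DP curator for $T$ windows that uses $s\ge1$ bits.*

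*(a) If it has no lookups, then $sA\ge c\,e^{-2\varepsilon}n$.*

*(b) If it has $q\ge1$ lookups, then $sq\ge c\,e^{-4\varepsilon}n/(A^5\log n)$.*

Throughout the proof,
$$k=\lceil1000A\rceil,\qquad \tau=\frac1{2(1+e^\varepsilon)}\in\Big[\frac{e^{-\varepsilon}}4,\frac14\Big].$$
Information is measured in nats.

### 3.1 The Hard Instance

There are $k$ *blocks*, each with $m$ *slots*, and each slot contains three users. We choose $m$ later. These $3km$ users are *active*. All other users have bit 0 and never appear.

Independently in each slot $\ell$, name the three users $u_\ell^0,u_\ell^1,u_\ell^*$ by a uniformly random bijection. Let $\pi$ denote all these bijections. User $u_\ell^b$ has bit $b$. User $u_\ell^*$ has an independent uniform bit $X_\ell$. The observer knows $\pi$ but not $X=(X_\ell)_\ell$.

A *$p$-event* in block $j$ is $(u_\ell^b,b)$, where $\ell$ is a uniform slot of the block and $b\sim\mathrm{Bernoulli}(p)$ is independent of $\ell$. The *calibration window* $W_p$ has one independent $p$-event from each block. Calibration windows are used only in the analysis. The actual stream consists of *probe windows*, drawn as follows.

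---
**Algorithm 2** Drawing a probe window $W$

1. Draw $p$ uniformly from $[1/4,3/4]$.
2. Independently in each block $j$, draw two independent $p$-events, called its *anchors*. Then choose a uniformly random set $F_j$ of $m-2$ slots of the block that avoids the anchors' slots.
3. Let $F=\bigcup_jF_j$ and $N=|F|=k(m-2)$. Draw $L$ uniformly from $F$.
4. List one event per block, in block order. In the block of $L$ use $(u_L^*,X_L)$. In every other block use one of the two anchors, chosen by a fair coin.

---

Let $R$ collect the random choices: $p$, the anchors' slots and bits, $F$, $L$ and the coins. The users in $W$ are determined by $(\pi,R)$, so the schedule is independent of $X$.

Fix an order on the $km$ slots. Given a random variable $Z$, which represents the observer's knowledge, let
$$\mu_\ell=\Pr[X_\ell=1\mid Z,X_{<\ell}].$$
Call $\ell$ *exposed by $Z$* if $\mu_\ell\notin[\tau,1-\tau]$. Define
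$$w_\ell=\begin{cases}0&\text{if $\ell$ is exposed,}\\[2pt] \dfrac{X_\ell}{\mu_\ell}-\dfrac{1-X_\ell}{1-\mu_\ell}&\text{otherwise,}\end{cases}\qquad \bar w=\frac1N\sum_{\ell\in F}w_\ell,\qquad\theta=w_L-\bar w .$$
Suppose $R$ is independent of $(Z,X)$. Then, given $(Z,R)$, the $w_\ell$ are martingale differences bounded by $1/\tau$. Consequently
$$\mathbb E[\theta\mid Z,R]=0,\qquad|\theta|\le\frac2\tau,\qquad\mathbb E\,\bar w^2\le\frac1{\tau^2N}.\tag{1}$$
So an answer that correlates with $\theta$ carries new information about $X$.

### 3.2 A Small State Cannot Cancel the Leak

In the next lemma, $\omega$ represents public randomness and $\sigma$ represents the state. The state may be correlated arbitrarily with the data and the past.

**Lemma 3.2.** *Let $\omega$ be independent of $\pi$, and let $Z$ determine $(\omega,\pi)$. Let $\sigma$ take at most $2^s$ values, where $1\le s\le\tau^2m/10^4$. Draw the windows using randomness independent of $(Z,\sigma,X)$. Let $f(\omega,\sigma,\cdot)\in[0,1]$ be defined on all lists with one (user, bit) pair from each block. Suppose that*

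*(i) $\mathbb Ef(\omega,\sigma,W_{3/4})-\mathbb Ef(\omega,\sigma,W_{1/4})\ge0.3$, and*

*(ii) the expected number of slots exposed by $Z$ is at most $m/500$.*

*Then $\mathbb E[\theta f(\omega,\sigma,W)]\ge1/(4k)$.*

*Proof.* We use two standard facts. By Hoeffding's lemma, a mean-zero variable $U$ confined to an interval of length $d$ has $\mathbb Ee^{\lambda U}\le e^{\lambda^2d^2/8}$. Also, if $\mathbb Ee^{U_v}\le1$ for each possible value $v$ of $\sigma$, then Jensen's inequality gives
$$\mathbb EU_\sigma\le\ln\mathbb E\sum_ve^{U_v}\le s.\tag{2}$$

For a value $v$, let $\Phi_v$ be the average of $f(\omega,v,\cdot)$ over the $2^k$ ways of choosing one anchor per block. For a user $u$ in block $j$ and a bit $b$, take the same average with the $j$-th event replaced by $(u,b)$, and subtract $\Phi_v$. Call the result $g_v(u,b)\in[-1,1]$. Put
$$Q_{v,\ell}=\sum_{u\text{ in slot }\ell}\ \sum_{b\in\{0,1\}}g_v(u,b)^2,\qquad Q_v=\sum_{\ell\in F}Q_{v,\ell}.$$

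Let $\mathcal G$ consist of $\omega$, $p$, the anchors and $F$. For each fixed $v$, $\mathcal G$ determines $g_v$ and $Q_v$. Given $\mathcal G$, the bijections in the slots of $F$ are still independent and uniform, because the anchors lie outside $F$.

**Step 1: users with known bits have influence.** Fix $(\omega,\pi,\sigma)$, and let $\Psi(p)$ be the mean of $f$ on $W_p$. For an event $e$ in block $j$, let $G_j(e)$ be that mean with the $j$-th event set to $e$. The product rule gives
$$\Psi'(p)=\frac1m\sum_j\ \sum_{\ell\text{ in block }j}\big(G_j(u_\ell^1,1)-G_j(u_\ell^0,0)\big).$$

Now fix $p$ as well. In $g_\sigma(u_\ell^1,1)-g_\sigma(u_\ell^0,0)$ the term $\Phi_\sigma$ cancels. What remains depends only on the anchors of the other blocks, and its mean is the corresponding difference of $G_j$. The set $F_j$ is independent of those anchors, and contains each slot with probability $(m-2)/m$. Averaging over $p$ and using (i),
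$$\mathbb E\sum_{\ell\in F}\big(g_\sigma(u_\ell^1,1)-g_\sigma(u_\ell^0,0)\big)=2(m-2)\,\mathbb E\big[\Psi(\tfrac34)-\Psi(\tfrac14)\big]\ge0.6(m-2).\tag{3}$$

**Step 2: the squared influences are small.** We claim that
$$\mathbb EQ_\sigma\le10m.\tag{4}$$
First consider $K_v=\sum_{\ell\in F}\big(g_v(u_\ell^1,1)^2+g_v(u_\ell^0,0)^2\big)$. Fix $(\omega,\pi,\sigma,p)$, and take the Efron-Stein decomposition $f=\sum_{J\subseteq[k]}f_J$ under the product law of $W_p$. Here $f_J$ depends only on the coordinates in $J$, and has mean zero in each of them.

Let $V_j$ be the variance of $g_\sigma(e)$ over a fresh $p$-event $e$ in block $j$, with the anchors fixed. Centered in $e$, this function is a sum over $J\ni j$. The summand for $J$ is the average of $2^{|J|-1}$ evaluations of $f_J$, one for each choice of anchors in $J\setminus\{j\}$.

Over $e$ and the anchors, all these evaluations are orthogonal. Indeed, for any two of them, some independent anchor occurs in exactly one. Hence
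$$\sum_j\mathbb EV_j=\sum_{J\ne\emptyset}|J|\,2^{1-|J|}\,\mathbb Ef_J^2\le\operatorname{Var}f\le\frac14 .$$

Within block $j$, $g_\sigma(e)$ is the value of a function at $e$ minus its average at the two anchors. These three events are i.i.d., and the function depends only on the other blocks' anchors. So $\mathbb Eg_\sigma(e)^2=\frac32\mathbb EV_j$. Each event $(u_\ell^b,b)$ of the block has probability at least $1/(4m)$. Therefore
$$\mathbb EK_\sigma\le4m\cdot\tfrac32\cdot\tfrac14=\tfrac32m .$$

Next fix $v$ and condition on $\mathcal G$. The terms of $K_v$, one per slot, are independent. They lie in $[0,2]$ and have means $Q_{v,\ell}/3$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we get $\mathbb E\exp(Q_v/12-K_v/2)\le1$. By (2),
$$\mathbb EQ_\sigma\le6\,\mathbb EK_\sigma+12s\le10m .$$

**Step 3: users with unknown bits have nearly the same influence.** Let $d_{v,\ell}=g_v(u_\ell^*,1)-g_v(u_\ell^*,0)$, and
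$$D_v=\sum_{\ell\in F}\big(g_v(u_\ell^1,1)-g_v(u_\ell^0,0)-d_{v,\ell}\big).$$
For fixed $v$ and given $\mathcal G$, the terms are independent with mean zero. By Cauchy-Schwarz, their absolute values are at most $2\sqrt{Q_{v,\ell}}$. Thus $\mathbb E\exp(\lambda D_v-2\lambda^2Q_v)\le1$ for every $\lambda>0$. By (2) and (4),
$$\mathbb ED_\sigma\le\min_{\lambda>0}\Big(\frac s\lambda+20\lambda m\Big)=\sqrt{80sm}.\tag{5}$$

**Step 4: this influence correlates with the $w_\ell$.** Let
$$D'_v=\sum_{\ell\in F\text{ not exposed}}\big(d_{v,\ell}-w_\ell\,g_v(u_\ell^*,X_\ell)\big).$$
Fix $v$, condition on $(Z,R)$, and reveal $X$ in slot order. The conditioning determines $g_v$. Whether $\ell$ is exposed is known before $X_\ell$ is revealed.

If $\ell$ is not exposed, then $w_\ell\,g_v(u_\ell^*,X_\ell)$ equals $g_v(u_\ell^*,1)/\mu_\ell$ with probability $\mu_\ell$, and equals $-g_v(u_\ell^*,0)/(1-\mu_\ell)$ otherwise. Its conditional mean is $d_{v,\ell}$, and its range has length at most $\sqrt{2Q_{v,\ell}}/\tau$. Applying Hoeffding's lemma slot by slot gives $\mathbb E\exp(\lambda D'_v-\lambda^2Q_v/(4\tau^2))\le1$. As in Step 3,
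$$\mathbb ED'_\sigma\le\sqrt{10sm}/\tau.\tag{6}$$

For the exposed slots, Cauchy-Schwarz with (ii) and (4) gives
$$\mathbb E\sum_{\ell\in F\text{ exposed}}|d_{\sigma,\ell}|\le\sqrt{\frac m{500}\cdot2\,\mathbb EQ_\sigma}\le\frac m5.\tag{7}$$
Similarly, by (1) and (4),
$$\mathbb E\Big|\bar w\sum_{\ell\in F}g_\sigma(u_\ell^*,X_\ell)\Big|\le\sqrt{\mathbb E\bar w^2\cdot N\,\mathbb EQ_\sigma}\le\sqrt{10m}/\tau.\tag{8}$$

**Step 5: combining the estimates.** Average over $L$ and the coins that select the anchors. Since $\sum_{\ell\in F}(w_\ell-\bar w)=0$, the term $\Phi_\sigma$ drops out, and
$$N\,\mathbb E[\theta f(\omega,\sigma,W)]=\mathbb E\sum_{\ell\in F}(w_\ell-\bar w)\,g_\sigma(u_\ell^*,X_\ell).$$
By (3) and (5)–(8), the right side is at least
$$0.6(m-2)-\sqrt{80sm}-\frac{\sqrt{10sm}}\tau-\frac m5-\frac{\sqrt{10m}}\tau .$$
We have $\sqrt m\le\sqrt{sm}\le\tau m/100$, so the three square-root terms total less than $0.09m$. Also $m\ge10^4$. The expression is therefore at least $m/4$. Since $N\le km$, the lemma follows. $\square$

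### 3.3 From One Window to Many

Run the curator on
$$T_0=\lceil128k^3m/\tau^2\rceil$$
probe windows, drawn with independent randomness $R_1,R_2,\dots$. Let $Y_t=\mathbf 1[\hat C_t\ge k/2]$. Let $\omega$ consist of the public string and the positions of the active users in $[n]$. These positions are chosen independently of $(\pi,X)$. Set
$$Z_t=(\omega,\pi,S_1,Y_1,\dots,S_t,Y_t).$$

To treat both parts of the theorem together, say that the curator has an *$s$-bit local description* if, for every $t\le T_0$, the following exist:

- a random variable $\sigma_t$ with at most $2^s$ values, generated before window $t$ is drawn;
- a rule that computes a bit $Y'_t$ from $\omega$, $\sigma_t$, the window and fresh coins.

We require that $Y'_t$ can be coupled with $Y_t$ so that $\Pr[Y'_t\ne Y_t]\le\tau/(16k)$. This must hold when window $t$ is a probe window, and also when it is replaced by $W_{1/4}$ or $W_{3/4}$. The state of a curator without lookups is such a description, with $Y'_t=Y_t$.

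The next statement does not assume privacy.

**Corollary 3.3.** *Suppose a $(1/10,A)$-accurate curator has an $s$-bit local description, where $1\le s\le\tau^2m/10^4$. Then for some $t<T_0$, the expected number of slots exposed by $Z_t$ exceeds $m/500$.*

*Proof.* Suppose not, and fix $t\in[T_0]$. Let $f(\omega,\sigma_t,\cdot)$ be the probability that $Y'_t=1$.

On $W_p$ the true count is Binomial$(k,p)$. For $p\in\{1/4,3/4\}$, Chebyshev's inequality puts it within $0.14k$ of $pk$ with probability at least $0.99$. The permitted error is at most $0.101k$. Thus $\Pr[Y_t=1]\ge0.66$ on $W_{3/4}$, and $\Pr[Y_t=1]\le0.34$ on $W_{1/4}$. For $Y'_t$ the gap is still at least $0.3$.

Apply Lemma 3.2 with $Z=Z_{t-1}$. Together with (1), it gives
$$\mathbb E[\theta Y_t]\ge\frac1{4k}-\frac2\tau\cdot\frac\tau{16k}=\frac1{8k}.$$
The variable $\theta$ is a function of $(X,Z_{t-1},R_t)$, and has mean zero given $(Z_{t-1},R_t)$. By Pinsker's inequality,
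$$\mathbb E[\theta Y_t]\le\frac2\tau\,\mathbb E\Big|\mathbb E[Y_t\mid X,Z_{t-1},R_t]-\mathbb E[Y_t\mid Z_{t-1},R_t]\Big|\le\frac2\tau\sqrt{\frac{I(X;Y_t\mid Z_{t-1},R_t)}2}.$$

The set $S_t$ is a function of $(Z_{t-1},R_t)$, and is independent of $X$ given $Z_{t-1}$. Given $(Z_{t-1},S_t)$, the randomness $R_t$ is independent of $(X,Y_t)$. Therefore
$$I(X;Z_t)-I(X;Z_{t-1})=I(X;Y_t\mid Z_{t-1},R_t)\ge\frac{\tau^2}{128k^2}.$$
Summing over $t$ gives $I(X;Z_{T_0})\ge km$. This exceeds the entropy $km\ln2$ of $X$, a contradiction. $\square$

**Lemma 3.4.** *If the curator is $(\varepsilon,\delta)$-DP, then each slot is exposed by $Z_t$ with probability at most $2\delta$.*

*Proof.* Let $E=\{\mu_\ell>1-\tau\}$. Then $\Pr[E\mid X_\ell=1]\ge2(1-\tau)\Pr[E]$ and $\Pr[E\mid X_\ell=0]\le2\tau\Pr[E]$.

Fix $\pi$, the positions, the schedule and the other bits of $X$. These are independent of $X_\ell$, and once they are fixed, $E$ is an event about the view. Applying privacy and averaging,
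$$\delta\ge2\big(1-\tau-e^\varepsilon\tau\big)\Pr[E]=\Pr[E].$$
The event $\{\mu_\ell<\tau\}$ is symmetric. $\square$

*Proof of Theorem 3.1(a).* Take $m=\lfloor n/(3k)\rfloor$ and any fixed positions. Suppose $sA<ce^{-2\varepsilon}n$. For small enough $c$, we have $s\le\tau^2m/10^4$, $T_0\le T$ and $\delta\le1/(1000k)$. By Lemma 3.4, at every time the expected number of exposed slots is at most $2\delta km\le m/500$. This contradicts Corollary 3.3. $\square$

### 3.4 Curators That Can Read the Data Set

We now hide the active users among many inactive ones. Lookups then reach few active users outside the window, and those can be added to the state.

Let $B=\lceil1200k^2q/\tau\rceil$ and $m=\lfloor n/(3kB)\rfloor$. Give each active user its own range of $B$ positions in $[n]$, and place it at an independent uniform position in that range. The positions belong to $\omega$, but not to the curator's public string.

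**Lemma 3.5.** *On this instance, a curator with $s\ge1$ bits and $q$ lookups has a local description with $O(sk^2\log(n)/\tau)$ bits.*

*Proof.* Let $\sigma$ be the state before window $t$, and let $r=\lceil600sk/\tau\rceil$. Perform $r$ imaginary *trials*, each starting from $\sigma$. A trial chooses uniformly among a probe window, $W_{1/4}$ and $W_{3/4}$, draws such a window, and runs the curator on it with fresh coins. Given the data set and the past, the trials are i.i.d. Together they make at most $rkq$ lookups.

Let $U$ be the number of active users that are looked up in some trial but appear in none of the $r$ windows. Call the first lookup of such a user a *hit*.

To bound $U$, fix $\pi$, $X$, the public string, the trials' windows and coins, and the positions of the users in those windows. The other positions remain independent and uniform. Run the trials in order from a fixed state $v$.

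Specify which $h$ lookups are the first $h$ hits. This determines the execution up to the last of them. A hit reveals a user identified by its range, whose bit is fixed. Any other lookup either reads an already located user or returns 0. The specification thus forces the positions of $h$ users, which has probability at most $B^{-h}$. A union bound over specifications and states gives
$$\Pr[U\ge h]\le2^s\binom{rkq}hB^{-h}\le2^{s-h}\qquad\text{for }h\ge6rkq/B.$$
Hence $\mathbb EU\le6rkq/B+3s$.

Let $\mathcal H$ be the set of active users that appear or are looked up in the first $r-1$ trials. Then $|\mathcal H|\le rk+U$. If $|\mathcal H|>r(k+1)$, replace it by the empty set. This has probability at most $\mathbb EU/r$. Let $\sigma_t$ consist of $\sigma$, $\mathcal H$ and the bits of the users in $\mathcal H$. It takes $s+O(rk\log n)$ bits.

The rule for $Y'_t$ runs the curator from $\sigma$. It answers a lookup from the window if possible, otherwise from $\mathcal H$ if possible, and otherwise with 0.

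Call a trial *novel* if it looks up an active user that is in none of the $r$ windows and is looked up in no other trial. At most $U$ trials are novel. By symmetry, the last trial is novel with probability at most $\mathbb EU/r$. If it is not novel and $\mathcal H$ was not emptied, the rule reproduces that trial exactly when run with the same coins.

Conditioned on its window type, the last trial has the law of the real round $t$ with that type of window. Each type has probability $1/3$, so for each type
$$\Pr[Y'_t\ne Y_t]\le\frac{6\,\mathbb EU}r\le\frac{36kq}B+\frac{18s}r\le\frac\tau{16k}.\qquad\square$$

*Proof of Theorem 3.1(b).* Suppose $sq<ce^{-4\varepsilon}n/(A^5\log n)$. For small enough $c$ we have $m=\Omega(\tau n/(k^3q))$, and the description in Lemma 3.5 has at most $\tau^2m/10^4$ bits. Corollary 3.3 and Lemma 3.4 now contradict each other, as in part (a). $\square$

## 4 From Small Space to One-Way Functions

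Call a curator *efficient* if it is uniform, runs in polynomial time, and has a public string of polynomial length. Its parameters $s,A,q\ge1$ must be computable in time $\mathrm{poly}(n)$. Its guarantees are required for streams of any polynomial length and all sufficiently large $n$. One-way functions are secure against polynomial-size circuits.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1]$ and $\gamma\in(0,1/10]$. The following are equivalent.*

1. *One-way functions exist.*
2. *For every constant $\alpha>0$, there is an efficient $\varepsilon$-SIM-CDP, $(\gamma,O(1))$-accurate curator with $O(n^\alpha)$ bits and no lookups.*
3. *There is an efficient $\varepsilon$-IND-CDP, $(\gamma,A)$-accurate curator with $s$ bits that either has no lookups and $sA=o(n)$, or has $q$ lookups and $sqA^5\log n=o(n)$.*

We use two published results. First, one-way functions imply PRFs [15, 16]. Second, Impagliazzo and Luby [17] showed that distributionally one-way functions imply one-way functions, which has the following consequence.

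**Fact 4.2.** *Suppose one-way functions do not exist. Let $(V,b)$, where $b$ is a bit, be samplable in time $\mathrm{poly}(n)$. For every inverse polynomial $\xi$, there are polynomial-size randomized circuits $\mathcal I$ such that, for infinitely many $n$, $(V,\mathcal I(V))$ is within total variation distance $\xi$ of $(V,b)$.*

*Proof of Theorem 4.1.* $(1\Rightarrow2)$ In Algorithm 1, compute $H$ from a PRF whose key length is a sufficiently small power of $n$. The flip probability is dyadic, so a truly random function would give exactly the required distribution.

The algorithm is efficient given oracle access to $H$. Its view is therefore indistinguishable from that of the $\varepsilon$-DP version. Accuracy can be tested efficiently, so the success probability falls from $3/4$ by only a negligible amount. With a subexponentially secure PRF, a key of length $\mathrm{polylog}(n)$ suffices.

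$(2\Rightarrow3)$ Take $\alpha=1/2$.

$(3\Rightarrow1)$ For large $n$, Corollary 3.3 applies, through Lemma 3.5 if there are lookups. Choose $t\in\{0,\dots,T_0-1\}$ and a slot $\ell$ uniformly. Let $V=(t,\ell,Z_t,X_{<\ell})$ and $\mu=\Pr[X_\ell=1\mid V]$. Then
$$\Pr\big[\mu\notin[\tau,1-\tau]\big]\ge\frac1{500kT_0}.$$

Let $h$ be the least integer for which $z=(1-\tau)^h\le1/(4000e^\varepsilon kT_0)$. Then $h=O(\log n)$ and $z\ge1/\mathrm{poly}(n)$. Consider an observer who draws $h$ independent Bernoulli$(\mu)$ bits. It guesses their common value if they all agree, and abstains otherwise. Its advantage is
$$\mathrm{Adv}=\Pr[\text{guess}=X_\ell]-e^\varepsilon\Pr[\text{guess}=1-X_\ell]=\mathbb E\big[\varphi(\mu)+\varphi(1-\mu)\big],$$
where
$$\varphi(y)=y^h\big(y-e^\varepsilon(1-y)\big)=y^h\Big(1-\frac{1-y}{2\tau}\Big).$$
For $y>1-\tau$ we have $\varphi(y)\ge z/2$. The function is negative only when $y<1-2\tau\le(1-\tau)^2$, and there $\varphi(y)\ge-e^\varepsilon z^2$. Hence
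$$\mathrm{Adv}\ge\frac z{1000kT_0}-2e^\varepsilon z^2\ge\frac z{2000kT_0}\ge\frac1{\mathrm{poly}(n)}.$$

Suppose one-way functions do not exist. The pair $(V,X_\ell)$ can be sampled in polynomial time up to distance $2^{-n}$. Replace the $h$ draws by independent runs of $\mathcal I(V)$ from Fact 4.2. For infinitely many $n$, this changes the advantage by $O(h(\xi+2^{-n}))$. For small enough $\xi$, the advantage remains at least an inverse polynomial.

Finally,
$$\mathrm{Adv}=\frac12\sum_{b\in\{0,1\}}\Big(\Pr[\text{guess}=b\mid X_\ell=b]-e^\varepsilon\Pr[\text{guess}=b\mid X_\ell=1-b]\Big).$$
By averaging, fix $b,t,\ell,\pi$, the positions, the schedule, the other bits of $X$ and the observer's coins without decreasing this gap. We obtain two neighboring data sets and a polynomial-size test on the view that violate $\varepsilon$-IND-CDP. This is a contradiction. $\square$

## Broader Impact

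Systems that publish recurring statistics can derive each user's noise from a secret key instead of storing it. For the task studied here, our results show that this design cannot be replaced by an unconditional one of similar size and accuracy. Its guarantee should be stated as computational, and its key should be protected for as long as the data remain sensitive.

## A Other Related Work

Dickens, Thaler and Ting [5] extend the privacy analysis of [24] to a broad class of cardinality sketches, again with secret random hashing.

Dinur, Stemmer, Woodruff and Zhou [7] separate private from non-private space under cryptographic assumptions. Epasto, Lyu and Manurangsi [11] give an unconditional bound of nearly the cube root of the stream length, for a user-level distinct counting problem. In their argument, memory is needed to identify users who contribute too often. In ours it is needed to keep noise consistent, which is why a PRF removes the cost.

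Dwork, Naor and Vadhan [10] limit the number of general counting queries that a stateless mechanism can answer. Cohen et al. [4] extend this to mechanisms that are "prefix forgetting". We allow an arbitrary evolving state and bound only its size. Canonne, Su and Vadhan [3] study how many random bits a private mechanism needs. In our model fresh random bits are free, and only remembering them is charged.

Naor and Rothblum [21] prove a linear lower bound on space times queries for online memory checking, and show that beating it computationally requires one-way functions. Naor and Yogev [22] connect small adversarially resilient Bloom filters to one-way functions. Theorem 4.1 follows their pattern of making an information-theoretic attack efficient. Those attacks violate correctness, whereas ours violates privacy on a stream fixed in advance. The differentiation in Step 1 of Lemma 3.2 is the Margulis-Russo formula, and is closely related to fingerprinting arguments [2].

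## B Missing Proofs from Section 2

### B.1 Proof of Theorem 2.2(a)

As in [9], we keep one noise bit for each user in a random sample. Choose a prime $P\in[n,2n]$ and a uniformly random invertible affine map $\phi$ on $\mathbb Z_P$. Let $M=\lceil P/(\gamma\rho^2A)\rceil\le P$ and $\lambda=M/P$. User $i$ is *sampled* if $\phi(i)\in\{0,\dots,M-1\}$.

Store $M$ independent Bernoulli$((1-\rho)/2)$ bits, and use entry $\phi(i)$ to flip $x_i$. A second table of $M$ bits removes repetitions within a window. Output $\lambda^{-1}\sum\hat x_i$, summed over the sampled users of $S_t$. This takes $O(M+\log n)$ bits. For each $\phi$ it is a post-processing of randomized response, and so is $\varepsilon$-DP.

The estimate is unbiased. Two distinct users are both sampled with probability $M(M-1)/(P(P-1))\le\lambda^2$, so their contributions have nonpositive covariance. The variance is thus at most $|S_t|/(\lambda\rho^2)$. With probability at least $3/4$, the error is at most
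$$2\sqrt{\frac{|S_t|}{\lambda\rho^2}}\le\gamma|S_t|+\frac1{\gamma\lambda\rho^2}\le\gamma|S_t|+A.\qquad\square$$

### B.2 Proof of Theorem 2.2(b)

We use the Poisson private representation of Liu, Chen, Özgür and Li [19]. Split the users into $\lceil n/q\rceil$ groups of size at most $q$, and treat the groups independently. For a group with data $x$, let $P_x$ be the law of randomized response with parameter $\varepsilon/4$.

For each possible response vector $y$, the public string supplies an independent rate-one Poisson process on $(0,\infty)$. Rescale each of its points $a$ to $a/P_x(y)$, and label it $y$. Together, the rescaled points $\Gamma_1<\Gamma_2<\cdots$ form a rate-one Poisson process. Their labels are i.i.d. from $P_x$ and independent of the points.

Use a secret uniform $U\in[0,1)$ and inverse transform sampling to select a rank $j$ with probability proportional to $\Gamma_j^{-2}$. These weights have a finite sum almost surely. The response is the label of the selected point.

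Fix the public string. Changing one bit of $x$ changes each point's weight, and hence their sum, by a factor of at most $e^{\varepsilon/2}$. The selection is therefore $\varepsilon$-DP.

The curator stores only the first $b$ bits of $U$, where $b$ is even. The ratio $\Gamma_1/\Gamma_j$ has law Beta$(1,j-1)$. So with the exact $U$, the probability of selecting a rank above $r$ is at most
$$\sum_{j>r}\mathbb E(\Gamma_1/\Gamma_j)^2=\sum_{j>r}\frac2{j(j+1)}\le\frac2r .$$
Truncation moves $U$ across one of the first $r$ interval endpoints with probability at most $r2^{-b}$. Taking $r=2^{b/2}$, it changes the selection with probability at most $3\cdot2^{-b/2}$. Neighboring data sets differ in only one group, so $b=O(\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP.

In each window, the curator reads the group of every user present, recomputes its response vector, and outputs $\sum_{i\in S_t}\hat x_i$. Even after truncation, the selected rank is independent of the labels. The responses therefore have exactly the law of randomized response, and accuracy follows as in Theorem 2.1. The state has $b\lceil n/q\rceil$ bits. $\square$
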